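\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Exact Decoupling of Coalitional Zero-Sum Games for $H_\infty$ Leader-Following Consensus on Unknown Leader-Rooted Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the distributed implementation of the coalitional min-max game that Ren, Liang, Lv and Duan proposed for identical linear agents. Their algorithm recovers the saddle-point strategies in finite time. It needs an undirected graph of known size $N$, messages of dimension $O(N^2)$, and a known bound on the derivative of the closed-loop error. For the same weighting matrices, we give a protocol that works on every fixed leader-rooted digraph, uses no knowledge of the network, and sends messages of dimension independent of $N$. Under the same derivative bound, it recovers the strategies after a prescribed time. Without any such bound, it gives each agent the centralized attenuation level against every locally square-integrable attack, at a worst-case cost within a factor $1+\varepsilon$ of the value of the game. Here $\varepsilon>0$ is arbitrary and the tuning is local. The main tool is a sliding-mode network with barrier-generated gains, which inverts the pinned Laplacian exactly from the initial instant. It also gives the same cost guarantee when the weights are placed on the physical errors, inputs and attacks. Three impossibility results, for specified classes of protocols, show what cannot be improved. Communication is assumed continuous and free of delay and noise, and the controllers start together from zero.
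\end{abstract}

\begin{IEEEkeywords}
multi-agent systems, min-max game, $H_\infty$ control, directed graphs, sliding modes.
\end{IEEEkeywords}

\section{Introduction}
In leader-following consensus, a group of agents must track a leader although each agent sees only its disagreement with its neighbors. When the agents are under attack, the design can be posed as a zero-sum differential game, whose saddle point is an $H_\infty$ controller \cite{basar}.

If all controllers form one coalition and all attackers another, the saddle-point input of an agent generally depends on the errors of distant agents. A distributed protocol has to reconstruct that input while the plant is running, and the attacker can excite the reconstruction error. The question is how much of the centralized guarantee survives, especially when the agents do not know the network.

\subsection{Related Works}
Graphical games such as \cite{jiao} assign a separate cost to each agent. A global cost was treated by Ren, Wang and Duan \cite{ren22} without attacks, and by Ren, Liang, Lv and Duan \cite{ren26} with attacks. The latter is the work closest to ours. Its Theorem~2 chooses weights for which the global generalized algebraic Riccati equation (GARE) splits into local ones. Its Theorem~3 reconstructs the saddle-point strategies in finite time by dynamic average consensus. That theorem assumes an undirected connected graph, knowledge of $N$ and of labeled rows of the Laplacian, and known bounds on the derivatives of the neighbor errors. The messages have dimension of order $N^2$, the gains have order $N^4$ and $N^5$, and the settling time depends on the graph and the initial data. The derivative bound restricts both the attacker and the initial state. Moreover, the cost incurred by applying the estimated input is not bounded there.

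Sign-based tracking of time-varying signals over networks goes back at least to \cite{cao,chen}. Adaptive and prescribed-time versions appear in \cite{george,aldana}. These results concern estimation errors rather than the value of a game. Near-centralized quadratic performance without an adversary is obtained by spatial truncation in \cite{shin,zhou} and by distributed iteration in \cite{li26}.

Protocols that use no knowledge of a directed graph are available for consensus \cite{li15} and for $H_\infty$ almost synchronization \cite{noj}. As pointed out in \cite{stoorvogel}, the attenuation level achieved by the latter kind still depends on the graph. The adaptive protocols of \cite{stoorvogel} give instead a graph-independent ultimate bound on the neighbor errors under bounded disturbances.

Our design borrows two further ideas. The first is to decouple the neighbor errors by using the inputs of the neighbors, as in \cite{khoo}. On a graph with cycles, this creates an algebraic loop. The second is the reciprocal barrier of funnel control \cite{ilchmann}, which has been used on networks \cite{bechlioulis,lee} and to adapt sliding-mode gains \cite{obeid}. In those works the barrier confines a tracking error to a neighborhood of zero. Here it enforces an inequality between the gains of neighboring agents, and this inequality keeps the error of the network layer identically zero.

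\subsection{Contributions}
The following results hold on every fixed digraph in which the leader reaches all followers, under ideal continuous-time communication.
\begin{enumerate}
\item[1)] Theorem~\ref{thm:inv} solves $(\mathcal L+G)z(t)=y(t)$ exactly for all $t\ge0$, with no algebraic loop and no network knowledge. Each $y_i$ must start at zero and have a locally known speed bound that also starts at zero and has a locally square-integrable derivative.
\item[2)] Theorem~\ref{thm:main}, the main result, improves \cite[Theorem~3]{ren26} as summarized in Table~\ref{tab}. In particular, it bounds the cost of the implemented controller for every locally square-integrable attack. Theorem~\ref{thm:phys} extends the cost bound to a second family of weights, not covered in \cite{ren26}, using one time constant shared by all agents.
\item[3)] Theorem~\ref{thm:lim} shows, for the protocol classes stated there, that $\varepsilon$ cannot be zero, that exact recovery from a given time on needs a bound on the attack, and that bounded network-independent gains cannot improve on the open-loop attenuation level on all graphs.
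\end{enumerate}

\begin{table}[t]
\caption{Comparison for the weights of \cite{ren26}}
\label{tab}
\centering\footnotesize
\begin{tabular}{p{0.27\linewidth}p{0.29\linewidth}p{0.27\linewidth}}
\hline
 & \cite[Theorem 3]{ren26} & Theorem~\ref{thm:main}\\
\hline
Graph & undirected, connected & directed, leader-rooted\\
Network knowledge & $N$ and labels & none\\
Message dimension & $N(N{+}1{+}2m_1{+}2m_2)$ & $m_1+m_2+1$\\
Recovery time if $\|\dot\delta_i\|\le\eta_i$ & depends on graph and initial data & prescribed\\
Cost, any attack & no bound given & $\le(1+\varepsilon)V^*$\\
Initial controller state & arbitrary & zero\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries and Problem Formulation}
The Euclidean norm and its induced norm are written $\|\cdot\|$. Inequalities between vectors are entrywise. AC means absolutely continuous on compact intervals, and $\mathcal W$ denotes the AC functions whose derivative is in $L_2^{\rm loc}$. Differential relations hold almost everywhere (a.e.). We use two elementary facts. The derivative of a nonnegative AC function vanishes a.e.\ on its zero set. The maximum of finitely many AC functions is AC, and a.e.\ its derivative equals that of any function attaining the maximum.

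\subsection{Basic Graph Theory}
The followers are $1,\dots,N$. The weight $a_{ij}\ge0$ is positive when $i$ receives information from $j\neq i$, and $g_i\ge0$ is positive when $i$ is pinned to the leader. Let $\mathcal L$ be the Laplacian, $G=\diag\{g_i\}$, and $H=[h_{ij}]=\mathcal L+G$. For a stacked vector $v$ with blocks of any common size, we abbreviate $(H\otimes I)v$ to $Hv$, so that
\begin{equation}\label{eq:H}
(Hv)_i=\sum_j a_{ij}(v_i-v_j)+g_iv_i .
\end{equation}

\begin{assumption}\label{as:graph}
The graph is fixed, and there is a directed path from the leader to each follower.
\end{assumption}

Then $H$ is a nonsingular M-matrix, and the following facts are standard \cite[Ch.~6]{berman}, \cite{li15}. The inverse $H^{-1}$ is nonnegative, and $(H^{-1})_{ij}>0$ if $i=j$ or there is a path from $j$ to $i$. There are a positive diagonal matrix $\Xi=\diag\{q_i\}$ and $\lambda_0>0$ with $\Xi H+H^T\Xi\succeq2\lambda_0I$.

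Put $p=H^{-1}\mathbf 1>0$. Since the off-diagonal entries of $H$ are nonpositive, for $v\in\mathbb R^N$ and $M\in\mathbb R$,
\begin{equation}\label{eq:max}
v\le Mp,\quad v_i=Mp_i\quad\Longrightarrow\quad (Hv)_i\ge M .
\end{equation}
The quantities $p$, $\Xi$ and $\lambda_0$ are used only in the analysis.

\subsection{Problem Formulation}
The leader and the followers obey
\[
\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+Bu_i+Dw_i ,
\]
with state $x_i\in\mathbb R^n$, control $u_i\in\mathbb R^{m_1}$ and attack $w_i\in\mathbb R^{m_2}$. Let $\xi_i=x_i-x_0$. Agent $i$ measures the neighbor error $\delta_i=(H\xi)_i$. With $\mu=Hu$ and $\nu=Hw$,
\begin{equation}\label{eq:delta}
\dot\delta_i=A\delta_i+B\mu_i+D\nu_i .
\end{equation}
The controllers minimize, and the attackers maximize, $J(0,\infty)$, where
\[
J(t_0,t)=\frac12\int_{t_0}^t\big(\delta^TQ\delta+u^TRu-w^T\Gamma w\big).
\]
Each agent chooses $Q_i\succeq0$, $R_i\succ0$ and $\gamma_i>0$. Except in Section~\ref{sec:phys}, the global weights are those of \cite{ren26}:
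\begin{equation}\label{eq:weights}
\begin{aligned}
Q&=\diag\{Q_i\},\\
R&=(H\otimes I)^T\diag\{R_i\}(H\otimes I),\\
\Gamma&=(H\otimes I)^T\diag\{\gamma_i^2I\}(H\otimes I).
\end{aligned}
\end{equation}
Thus $J(t_0,t)=\sum_iJ_i(\delta_i,\mu_i,\nu_i;t_0,t)$, where
\[
J_i(x,\mu,\nu;t_0,t)=\frac12\int_{t_0}^t\big(x^TQ_ix+\mu^TR_i\mu-\gamma_i^2\|\nu\|^2\big).
\]
We write $J_i(t_0,t)$ when the signals are clear.

\begin{assumption}\label{as:gare}
$B\ne0$. For each $i$, the pair $(Q_i^{1/2},A)$ is observable and the local GARE
\begin{multline}\label{eq:gare}
A^TP_i+P_iA+Q_i-P_iBR_i^{-1}B^TP_i\\+\gamma_i^{-2}P_iDD^TP_i=0
\end{multline}
has a solution $P_i\succ0$ for which $A_i^*=A-BK_i+DL_i$ is Hurwitz. Here $K_i=R_i^{-1}B^TP_i$ and $L_i=\gamma_i^{-2}D^TP_i$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:gare} follows from the controllability and GARE solvability conditions used in \cite{ren26}. Assumptions 2--4 of \cite{ren26}, on the network size, the labeled rows and $\dot\delta_i$, are not imposed.
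\end{remark}

\begin{problem}\label{prob}
Design a protocol in which agent $i$ uses only $(A,B,D,Q_i,R_i,\gamma_i)$, its error $\delta_i$, and sums \eqref{eq:H} of controller states. For every $w\in L_2^{\rm loc}$ and every $t$, the cost $J(0,t)$ should be at most $1+\varepsilon$ times the centralized value. Under a known bound on $\dot\delta_i$, the protocol should also output the saddle-point strategies from a prescribed time on.
\end{problem}

\section{The Global Coalitional Min-Max Strategies}
This section concerns a single system
\begin{equation}\label{eq:single}
\dot x=Ax+B\mu+D\nu,\qquad \mu,\nu\in L_2^{\rm loc},
\end{equation}
with the cost $J_i$. Put $V_i(x)=\frac12x^TP_ix$, $e=\nu-L_ix$ and $\|v\|_X^2=v^TXv$. The first lemma is classical \cite{basar}, and is proved here in the form needed later.

\begin{lemma}\label{lem:game}
Under Assumption~\ref{as:gare}, $A-BK_i$ is Hurwitz and
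\begin{multline}\label{eq:square}
J_i(t_0,t)+V_i(x(t))=V_i(x(t_0))\\
+\frac12\int_{t_0}^t\big(\|\mu+K_ix\|_{R_i}^2-\gamma_i^2\|e\|^2\big).
\end{multline}
Let $x^o(t)=\exp(A_i^*t)x(0)$ and $\mu^o=-K_ix^o$. Against the open-loop attack $\nu=L_ix^o\in L_2$, every $\mu$ gives
\begin{multline}\label{eq:lower}
J_i(0,\infty)=V_i(x(0))\\
+\frac12\int_0^\infty\big(\|x-x^o\|_{Q_i}^2+\|\mu-\mu^o\|_{R_i}^2\big).
\end{multline}
\end{lemma}

\begin{proof}
Drop the index. Equation \eqref{eq:gare} reads
\begin{multline*}
(A-BK)^TP+P(A-BK)\\=-Q-K^TRK-\gamma^2L^TL .
\end{multline*}
With $P\succ0$ and observability, this shows that $A-BK$ is Hurwitz. Differentiating $V(x)$ and completing the squares gives \eqref{eq:square}. In particular, the cost of $(x^o,\mu^o,Lx^o)$ is $V(x(0))$.

Both sides of \eqref{eq:lower} are infinite unless $Q^{1/2}x,\mu\in L_2$. In that case, a stabilizing output injection for $(Q^{1/2},A)$ shows that $x\to0$. Since $PA^*=-A^TP-Q$,
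\[
\frac{d}{dt}\big[x^{oT}P(x-x^o)\big]=-x^{oT}Q(x-x^o)-\mu^{oT}R(\mu-\mu^o).
\]
The bracket vanishes at $0$ and at $\infty$. Hence the cross terms vanish when the cost is expanded about $(x^o,\mu^o)$, which proves \eqref{eq:lower}.
\end{proof}

Since $H$ is invertible, the game with weights \eqref{eq:weights} has the value $V^*(\delta)=\sum_iV_i(\delta_i)$. By \eqref{eq:lower}, no controller, centralized or not, has a smaller worst-case cost. As found in \cite[Theorem~2]{ren26}, the saddle-point strategies $z_i^*=(u_i^*,w_i^*)$ solve
\begin{equation}\label{eq:saddle}
(Hz^*)_i=F_i\delta_i,\qquad F_i=\begin{bmatrix}-K_i\\L_i\end{bmatrix}.
\end{equation}

By \eqref{eq:square}, the attacker pays for any departure $e$ from its own optimal strategy. The next lemma charges the implementation error to this payment. Define
\[
f_i=\|F_i\|>0,\qquad c_i=\max\{\|A-BK_i\|,\|A_i^*\|\}.
\]
Call $\tau_i>0$ \emph{admissible} for agent $i$ if
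\begin{equation}\label{eq:tau}
3\tau_i\max\{c_i,f_i\|B\|\}\le1,\quad
8\tau_if_i\|D\|\|R_i\|^{1/2}\le\gamma_i ,
\end{equation}
and set
\begin{equation}\label{eq:eps}
\chi_i(t)=\min\{1,t/\tau_i\},\qquad
\varepsilon_i=\frac{64\|R_i\|f_i^2}{\lambda_{\min}(P_i)}\,\tau_i .
\end{equation}
All these quantities are local, and every sufficiently small $\tau_i$ is admissible.

\begin{lemma}\label{lem:perf}
Let Assumption~\ref{as:gare} hold and let $\tau_i$ be admissible. Along \eqref{eq:single}, suppose that an AC function $S$ satisfies $\|\mu+K_ix\|\le S$, $S(0)\le f_i\|x(0)\|$ and, where $S>0$,
\begin{equation}\label{eq:S}
\dot S\le(1-\chi_i)f_i\|\dot x\|+\chi_i\big(f_i\|D\|\|e\|-S/\tau_i\big).
\end{equation}
Then, for all $t\ge0$,
\begin{equation}\label{eq:perf}
J_i(0,t)+V_i(x(t))\le(1+\varepsilon_i)V_i(x(0)).
\end{equation}
If $S(t_0)=0$ for some $t_0\ge\tau_i$, then, for all $t\ge t_0$,
\begin{equation}\label{eq:perf0}
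J_i(t_0,t)+V_i(x(t))\le V_i(x(t_0)).
\end{equation}
\end{lemma}

\begin{proof}
Drop the index. The right side of \eqref{eq:S} is nonnegative where $S=0$, so \eqref{eq:S} holds a.e.\ on $[0,\infty)$.

Since $\dot x=A^*x+B(\mu+Kx)+De$, both $f\|\dot x\|$ and $\dot S$ are at most $f(c\|x\|+\|B\|S+\|D\|\|e\|)$. By \eqref{eq:tau}, the function $Y=S+f\|x\|$ therefore satisfies
\[
\dot Y\le\frac{2}{3\tau}Y+2f\|D\|\|e\|,\qquad Y(0)\le2f\|x(0)\| .
\]
Let $t_1=\min\{t,\tau\}$. Gronwall's inequality, the bound $\exp(2/3)<2$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:ph1}
\max_{[0,t_1]}S^2\le32f^2\Big(\|x(0)\|^2+\tau\|D\|^2\int_0^{t_1}\|e\|^2\Big).
\end{equation}
After time $\tau$, \eqref{eq:S} implies $\tau\frac{d}{dt}S^2\le-S^2+\tau^2f^2\|D\|^2\|e\|^2$. Thus, for $t\ge t_0\ge\tau$,
\begin{equation}\label{eq:ph2}
\int_{t_0}^tS^2\le\tau S(t_0)^2+\tau^2f^2\|D\|^2\int_{t_0}^t\|e\|^2 .
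\end{equation}
Use \eqref{eq:ph1} and, if $t>\tau$, also \eqref{eq:ph2} with $t_0=\tau$. This yields
\[
\int_0^tS^2\le64\tau f^2\|x(0)\|^2+64\tau^2f^2\|D\|^2\int_0^t\|e\|^2 .
\]
Insert this bound in \eqref{eq:square}. By \eqref{eq:tau}, the total coefficient of $\int\|e\|^2$ is nonpositive. The remaining excess is $32\tau\|R\|f^2\|x(0)\|^2\le\varepsilon V(x(0))$, which proves \eqref{eq:perf}. Inserting \eqref{eq:ph2} with $S(t_0)=0$ proves \eqref{eq:perf0}.
\end{proof}

\section{Decomposition of the Strategies}
Agent $i$ could enforce \eqref{eq:S} alone if it could choose $\mu_i=(Hu)_i$, but it chooses only $u_i$. We first build a network layer that removes this difficulty, and then add the local controllers.

\subsection{Exact inversion of the network}
Let $\Sgn(v)=\{v/\|v\|\}$ for $v\ne0$, and let $\Sgn(0)$ be the closed unit ball. Suppose that agent $i$ holds a vector signal $y_i$ and a bound $b_i$ on its speed. It picks any $\kappa_i>0$ and runs
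\begin{align}
\dot\alpha_i&=-\alpha_i+\frac{\kappa_i}{(H\alpha)_i-b_i},&\alpha_i(0)&=0,\label{eq:alpha}\\
\dot z_i&\in-\alpha_i\Sgn\big((Hz)_i-y_i\big),&z_i(0)&=0.\label{eq:z}
\end{align}
A solution is an AC function that satisfies these relations a.e.\ and whose \emph{margins} $r_i=(H\alpha)_i-b_i$ are positive for all $t>0$. Put $\omega=\max_i\sqrt{\kappa_i/p_i}$.

\begin{lemma}\label{lem:gain}
Let Assumption~\ref{as:graph} hold. Let $b\in\mathcal W$ on $[0,t_m)$, where $0<t_m\le\infty$, and let $b(0)\le0$. Then \eqref{eq:alpha} has exactly one solution on $[0,t_m)$, and $\alpha\ge0$. If $t_m=\infty$, the following also hold.
\begin{enumerate}
\item[(a)] If $\bar b\ge0$ and $\limsup_{t\to\infty}b\le\bar b$, then $\limsup_{t\to\infty}\alpha\le H^{-1}\bar b+\omega p$.
\item[(b)] If $b$ is bounded and $\sup_t\int_t^{t+1}\|\dot b\|^2<\infty$, then $\alpha$ is bounded, and $\dot\alpha$ is bounded on $[t_1,\infty)$ for each $t_1>0$.
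\end{enumerate}
\end{lemma}

\begin{proof}
Write $\phi_i=\kappa_i/r_i>0$. Along any solution $\exp(t)\alpha_i(t)$ increases, so $\alpha\ge0$.

{\bf Part 1: upper bound.} Suppose that $b\le\bar b$ on $[t_0,t]$ for a constant vector $\bar b\ge0$. Let
\[
M=\max\Big\{0,\ \max_i\frac{\alpha_i-(H^{-1}\bar b)_i}{p_i}\Big\}.
\]
If $M>0$ and $i$ attains the maximum, then $\alpha_i\ge Mp_i$, and \eqref{eq:max} gives $r_i\ge M$. Hence $\dot M\le-M+\omega^2/M$ where $M>0$. It follows that $\frac{d}{dt}M^2\le-2M^2+2\omega^2$ a.e., and so
\begin{equation}\label{eq:M}
M(t)^2\le\omega^2+\big(M(t_0)^2-\omega^2\big)\exp(-2(t-t_0)).
\end{equation}
Let $\beta(t)$ be the maximum of $0$ and of all $b_i$ on $[0,t]$. Taking $t_0=0$ and $\bar b=\beta(t)\mathbf 1$ gives
\begin{equation}\label{eq:abound}
0\le\alpha(t)\le\big(\beta(t)+\omega\min\{1,\sqrt{2t}\}\big)p .
\end{equation}

{\bf Part 2: the margins.} Let $W=-\sum_iq_i\kappa_i\log r_i$, so that $W\le\sum_iq_i\phi_i$. Since $\dot r=H\phi-H\alpha-\dot b$,
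\begin{align}
\dot W&=-\phi^T\Xi H\phi+\phi^T\Xi(H\alpha+\dot b)\notag\\
&\le-\tfrac{\lambda_0}{2}\|\phi\|^2+C\|H\alpha+\dot b\|^2\notag\\
&\le-W+C\big(1+\|H\alpha+\dot b\|^2\big),\label{eq:W}
\end{align}
where $C$ depends only on $\Xi$ and $\lambda_0$. Fix $t_2<t_m$. Up to time $t_2$, \eqref{eq:abound} bounds $\alpha$ and bounds every $r_i$ from above. Since $\dot b\in L_2[0,t_2]$, \eqref{eq:W} turns an upper bound on $W$ at one time into an upper bound at all later times up to $t_2$. Together, these upper bounds give a positive lower bound on every $r_i$ at those times.

{\bf Part 3: existence.} If $b(0)<0$, then $r(0)>0$. The right side of \eqref{eq:alpha} is continuous, and locally Lipschitz in $\alpha$, on the open set $\{r>0\}$. A local solution exists, and Parts 1 and 2 extend it to $[0,t_m)$.

In general, let $\alpha^k$ be the solution for the input $b-\mathbf 1/k$, $k\ge1$. Each $\alpha^k$ satisfies \eqref{eq:abound} with the function $\beta$ of $b$. Fix $0<t_1<t_2<t_m$. The integrals
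\[
\int_0^{t_1}\phi_i^k=\alpha_i^k(t_1)+\int_0^{t_1}\alpha_i^k
\]
are bounded uniformly in $k$. Hence, at some time in $[0,t_1]$, $W^k\le\sum_iq_i\phi_i^k$ is below a constant independent of $k$. By Part 2, the margins $r_i^k$ have a positive lower bound on $[t_1,t_2]$ that is independent of $k$. So the $\alpha^k$ are uniformly Lipschitz there.

By the Arzel\`a--Ascoli theorem and a diagonal argument, a subsequence converges locally uniformly on $(0,t_m)$. The limit $\alpha$ solves the differential equation there with $r>0$. Since $\beta(0)=0$, \eqref{eq:abound} gives $\alpha(t)\to0$ as $t\to0$. Finally, $\exp(t)\alpha_i(t)$ is monotone, continuous at $0$ and $C^1$ for $t>0$, so it is AC up to $0$.

{\bf Part 4: uniqueness.} For two solutions $\alpha$ and $\tilde\alpha$, let $M=\max\{0,\max_i(\alpha_i-\tilde\alpha_i)/p_i\}$. If $M>0$, then at a maximizing index $\alpha_i>\tilde\alpha_i$, and $r_i>\tilde r_i$ by \eqref{eq:max}. Hence $\dot M<0$ where $M>0$. As $M(0)=0$, we get $\alpha\le\tilde\alpha$. Symmetry gives equality.

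{\bf Part 5: long-time bounds.} For (a), apply \eqref{eq:M} to $\bar b+\theta\mathbf 1$ with $t_0$ large, and let $\theta\downarrow0$. For (b), \eqref{eq:abound} bounds $\alpha$ and $r$ from above on $[0,\infty)$, and \eqref{eq:W} bounds $W$ from above on $[t_1,\infty)$. Hence $\phi$ and $\dot\alpha$ are bounded on $[t_1,\infty)$.
\end{proof}

\begin{theorem}\label{thm:inv}
Let Assumption~\ref{as:graph} hold. On $[0,t_m)$, let $y$ be AC and let $b\in\mathcal W$, with $y(0)=0$, $b(0)=0$ and $\|\dot y_i\|\le b_i$ for all $i$. Then \eqref{eq:alpha}--\eqref{eq:z} has exactly one solution on $[0,t_m)$, and
\[
Hz(t)=y(t)\qquad\text{for all }t\in[0,t_m).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:gain} gives a unique $\alpha$, with $\alpha\ge0$ and $H\alpha\ge b$. Since $H^{-1}\ge0$, the function $z=H^{-1}y$ satisfies $\|\dot z_i\|\le(H^{-1}b)_i\le\alpha_i$. It therefore solves \eqref{eq:z}.

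Conversely, let $z$ be any solution and put $\sigma_i=(Hz)_i-y_i$. We have $\|\dot z_j\|\le\alpha_j$ for all $j$. Where $\sigma_i\ne0$,
\begin{align*}
\frac{d}{dt}\|\sigma_i\|&=\frac{\sigma_i^T}{\|\sigma_i\|}\Big(h_{ii}\dot z_i-\sum_{j\ne i}a_{ij}\dot z_j-\dot y_i\Big)\\
&\le-h_{ii}\alpha_i+\sum_{j\ne i}a_{ij}\alpha_j+b_i=-r_i\le0 .
\end{align*}
Since $\sigma_i(0)=0$, it follows that $\sigma_i\equiv0$.
\end{proof}

\begin{remark}
The scalar $\alpha_j$ announces a speed limit for $z_j$. The barrier keeps agent $i$ fast enough to compensate for its neighbors and its own signal together. Only controller states are exchanged, so there is no algebraic loop.

The margins start at zero, so $\dot\alpha$ has an integrable singularity at $t=0$. It can be avoided by starting \eqref{eq:alpha} from zero at any time $-\theta<0$, with $b_i(t)=t$ on $[-\theta,0]$. The margins are then positive throughout, and the proof of Theorem~\ref{thm:inv} is unchanged.
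\end{remark}

\subsection{Distributed implementation}
In Algorithm~\ref{alg}, a local state $y_i$ pursues $F_i\delta_i$ at a speed that agent $i$ chooses, and therefore knows. Theorem~\ref{thm:inv} then applies whatever the attacker does.

\begin{algorithm}[t]
\caption{Exact decoupling protocol for agent $i$}
\label{alg}
\begin{algorithmic}[1]
\State {\bf Initialize:} Solve \eqref{eq:gare}. Choose an admissible $\tau_i$, any $\kappa_i>0$ and any $\eta_i\ge0$. Set $\alpha_i(0)=0$ and $y_i(0)=z_i(0)=0\in\mathbb R^{m_1+m_2}$.
\State {\bf Collect} $\delta_i$, $(Hz)_i$ and $(H\alpha)_i$.
\State {\bf Set} $s_i=y_i-F_i\delta_i$ and
\[
\rho_i(t)=\exp(2-t/\tau_i)\,\|s_i(\min\{t,\tau_i\})\|,
\]
\[
b_i=\chi_i\Big[f_i\big(c_i\|\delta_i\|+\|B\|\|s_i\|+\eta_i\big)+\frac{\|s_i\|+\rho_i}{\tau_i}\Big].
\]
\State {\bf Run} $\dot y_i\in-b_i\Sgn(s_i)$ together with \eqref{eq:alpha} and \eqref{eq:z}.
\State {\bf Output} $(u_i,\hat w_i)=z_i$. Apply $u_i$ and broadcast $(z_i,\alpha_i)$.
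\end{algorithmic}
\end{algorithm}

Let $T=2\max_i\tau_i$ and $\varepsilon=\max_i\varepsilon_i$. Both can be made as small as desired by local choices. For the analysis, define
\[
\Delta_i=\min\big\{\|\dot\delta_i\|,\ \|D\nu_i\|,\ \|D(\nu_i-L_i\delta_i)\|\big\}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:graph} and \ref{as:gare} hold, with the weights \eqref{eq:weights}. For every initial plant state and every $w\in L_2^{\rm loc}$, the closed loop under Algorithm~\ref{alg} has a solution. Every solution extends to $[0,\infty)$ and has the following properties.
\begin{enumerate}
\item[1)] \emph{(Cost.)} For every agent $i$ and every $t\ge0$,
\[
J_i(\delta_i,\mu_i,\nu_i;0,t)+V_i(\delta_i(t))\le(1+\varepsilon_i)V_i(\delta_i(0)).
\]
Consequently,
\[
V^*(\delta(0))\le\sup_{w\in L_2}J(0,\infty)\le(1+\varepsilon)V^*(\delta(0)).
\]
\item[2)] \emph{(Prescribed-time recovery.)} Let $t_1\ge T$. If $\Delta_i\le\eta_i$ a.e.\ on $[\tau_i,t_1]$ for every $i$, then $u=u^*$ and $\hat w=w^*$ on $[T,t_1]$. In particular, these equalities hold for all $t\ge T$ if $\|\dot\delta_i\|\le\eta_i$ for all $i$, or if $w=0$, or if $w=w^*$.
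\item[3)] \emph{(Exact optimality after recovery.)} If $z(t_0)=z^*(t_0)$ at some $t_0\ge T$, then $J(t_0,t)\le V^*(\delta(t_0))$ for all $t\ge t_0$, whatever the subsequent attack. The worst-case cost from $t_0$ on is thus exactly the value of the game.
\item[4)] \emph{(Stability and gains.)} If $w\in L_2$ or $w\in L_\infty$, then $\xi,y,z,\dot z,\alpha$ are bounded, and $\dot\alpha$ is bounded on $[t_1,\infty)$ for each $t_1>0$. If $w\in L_2$, then $\xi,y,z\to0$ and
\[
\limsup_{t\to\infty}\alpha\le H^{-1}\bar b+\omega p,\qquad \bar b_i=f_i\eta_i .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The superscript $u$ denotes the first $m_1$ components of a vector.

{\bf Part 1: reduction to single agents.} Consider a closed-loop solution on $[0,t_m)$. Then $\delta_i\in\mathcal W$. Also, $y_i$ is locally Lipschitz because $b_i$ is continuous. Hence $b_i\in\mathcal W$, and $b_i(0)=0$ because $\chi_i(0)=0$. Theorem~\ref{thm:inv} gives $Hz=y$. So $\mu_i=y_i^u$, and $(\delta_i,y_i)$ solves
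\begin{equation}\label{eq:loop}
\dot\delta_i=A\delta_i+By_i^u+D\nu_i,\qquad \dot y_i\in-b_i\Sgn(s_i),
\end{equation}
in which no state of another agent appears. Conversely, given solutions of the $N$ systems \eqref{eq:loop} with $y_i(0)=0$, Theorem~\ref{thm:inv} supplies a unique pair $(\alpha,z)$ that completes them to a closed-loop solution.

It therefore suffices to prove existence and continuation for \eqref{eq:loop}. Use $\delta_i-\int_0^tD\nu_i$ as a state, and treat $[0,\tau_i]$ and $[\tau_i,\infty)$ in turn. On the first interval $\rho_i$ is a function of time and the current state. On the second it is a known function of time. In both cases the right side is upper semicontinuous, has nonempty compact convex values, and has affine growth in the state on bounded time intervals. Such an inclusion has a solution from every initial state, and every solution extends to the whole interval \cite[\S7]{filippov}.

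{\bf Part 2: the local error.} Put $S=\|s_i\|$ and $e=\nu_i-L_i\delta_i$. Since $s_i^u=\mu_i+K_i\delta_i$,
\begin{equation}\label{eq:two}
\begin{aligned}
\dot\delta_i&=(A-BK_i)\delta_i+Bs_i^u+D\nu_i\\
&=A_i^*\delta_i+Bs_i^u+De .
\end{aligned}
\end{equation}
Hence $\|\dot\delta_i\|\le c_i\|\delta_i\|+\|B\|S+\Delta_i$, whichever term attains the minimum in $\Delta_i$. Where $S>0$, we have $\dot S\le f_i\|\dot\delta_i\|-b_i$, and so
\begin{equation}\label{eq:key}
\dot S\le(1-\chi_i)f_i\|\dot\delta_i\|
+\chi_i\Big[f_i(\Delta_i-\eta_i)-\frac{S+\rho_i}{\tau_i}\Big].
\end{equation}
Because $\Delta_i\le\|D\|\|e\|$, this implies \eqref{eq:S} with $x=\delta_i$. Also $S(0)\le f_i\|\delta_i(0)\|$. Statement 1) now follows from \eqref{eq:perf} and \eqref{eq:lower}.

By \eqref{eq:saddle}, $H(z-z^*)=s$. Thus $z(t_0)=z^*(t_0)$ is equivalent to $s(t_0)=0$. Statement 3) follows from \eqref{eq:perf0}, and from \eqref{eq:lower} started at $t_0$.

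{\bf Part 3: recovery.} Under the hypothesis of 2), \eqref{eq:key} gives $\dot S\le-\rho_i/\tau_i$ on $[\tau_i,t_1]$ wherever $S>0$. So $S$ is nonincreasing on this interval. On $[\tau_i,2\tau_i]$ we have $\rho_i\ge S(\tau_i)$, which forces $S(2\tau_i)=0$. Hence $s=0$ and $z=z^*$ on $[T,t_1]$. The three special cases satisfy the hypothesis by the definition of $\Delta_i$.

{\bf Part 4: stability.} For $t\ge\tau_i$, \eqref{eq:key} gives
\[
\dot S\le-S/\tau_i+f_i\|D\nu_i\| .
\]
Together with the first line of \eqref{eq:two}, this is a cascade of two exponentially stable systems driven by $\nu_i$. So $s_i$ and $\delta_i$ are bounded if $w\in L_\infty$, and tend to zero if $w\in L_2$. The same follows for $y_i=s_i+F_i\delta_i$, $z=H^{-1}y$ and $\xi=H^{-1}\delta$.

In both cases $b_i$ is bounded and $|\dot b_i|\le C(1+\|\nu_i\|)$ for some constant $C$. If $w\in L_2$, then $b_i\to f_i\eta_i$. Lemma~\ref{lem:gain} and the bound $\|\dot z_i\|\le\alpha_i$ complete the proof.
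\end{proof}

\begin{remark}
Summing statement 1) over the agents gives
\[
\int_0^t(\delta^TQ\delta+u^TRu)\le\int_0^tw^T\Gamma w+2(1+\varepsilon)V^*(\delta(0)).
\]
The weight $\Gamma$ is unchanged. The implemented protocol therefore solves the bounded $L_2$-gain problem of \cite{ren26} at the same attenuation level as the centralized law, and $\varepsilon$ affects only the initial-state term.

On an undirected graph with unit edge and pinning weights, $1\le p_i\le N^2$. The lower bound follows by evaluating $Hp=\mathbf 1$ at a smallest entry of $p$. For the upper bound, the diagonal entries of $H^{-1}\succ0$ are effective resistances to the leader, and so are at most $N$. For fixed local parameters, the asymptotic gains in statement 4) are thus $O(N^2)$. The transient gains can be larger, since $b_i$ contains the factor $1/\tau_i$.
\end{remark}

The bounds $\eta_i$ are needed only for recovery. They can be learned if the recovery time need not be prescribed.

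\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let agent $i$ adjust $\eta_i$ at the times $k\tau_i$, $k=3,4,\dots$, as follows. If $s_i$ was not identically zero on $[(k-1)\tau_i,k\tau_i]$, then $\eta_i$ increases linearly to $2\eta_i(k\tau_i)+1$ during $[k\tau_i,(k+1)\tau_i]$. Otherwise it stays constant there.

Then existence, continuation and statements 1) and 3) remain valid. If every $\Delta_i$ is essentially bounded, as is the case for $w\in L_\infty$, then every $\eta_i$ is eventually constant, and $u=u^*$ and $\hat w=w^*$ after a finite time.
\end{corollary}

\begin{proof}
The function $\eta_i$ is nonnegative, locally Lipschitz, and known on each window when that window begins. Parts 1 and 2 above therefore apply window by window.

Suppose that $\Delta_i$ is bounded and $\eta_i$ is increased infinitely often. Then eventually $\eta_i\ge\Delta_i+1$ a.e., and \eqref{eq:key} gives $\dot S\le-f_i$ where $S>0$. So $s_i$ vanishes after a finite time, a contradiction. There are thus finitely many increases, which means that $s_i\equiv0$ from some time on.
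\end{proof}

\subsection{Weights on the physical signals}\label{sec:phys}
The weights \eqref{eq:weights} penalize $H\xi$, $Hu$ and $Hw$. On a large network these can be much smaller than $\xi$, $u$ and $w$. Consider instead
\begin{equation}\label{eq:phys}
\begin{gathered}
Q=(H^{-1}\otimes I)^T\diag\{Q_i\}(H^{-1}\otimes I),\\
R=\diag\{R_i\},\qquad\Gamma=\diag\{\gamma_i^2I\},
\end{gathered}
\end{equation}
for which $J(t_0,t)=\sum_iJ_i(\xi_i,u_i,w_i;t_0,t)$. By Lemma~\ref{lem:game}, the value is $\sum_iV_i(\xi_i)$ and the optimal input is $-K_i\xi_i$. However, agent $i$ does not measure $\xi_i$.

Let all agents use one $\tau$ that is admissible for each of them, and let $\chi$ be the corresponding ramp. This choice depends on the local weights but not on the graph. With $y_i,z_i\in\mathbb R^n$ and $y_i(0)=0$, agent $i$ runs \eqref{eq:alpha}, \eqref{eq:z} and
\begin{equation}\label{eq:obs}
\begin{aligned}
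v_i&=A\delta_i+B(Hu)_i+D(H\hat w)_i+\tfrac2\tau(\delta_i-y_i),\\
\dot y_i&=\chi v_i,\qquad b_i=\chi\|v_i\|,\qquad (u_i,\hat w_i)=F_iz_i .
\end{aligned}
\end{equation}
It broadcasts $(z_i,u_i,\hat w_i,\alpha_i)$, which is a function of its controller state and has dimension $n+m_1+m_2+1$.

\begin{theorem}\label{thm:phys}
Let Assumptions \ref{as:graph} and \ref{as:gare} hold, and let $\tau$ be admissible for all agents. For every initial plant state and every $w\in L_2^{\rm loc}$, the closed loop under \eqref{eq:alpha}, \eqref{eq:z} and \eqref{eq:obs} has a unique solution on $[0,\infty)$. The pair $(\xi_i,u_i)$ is independent of the graph and of the attacks on other agents. For all $i$ and $t$,
\[
J_i(\xi_i,u_i,w_i;0,t)+V_i(\xi_i(t))\le(1+\varepsilon_i)V_i(\xi_i(0)),
\]
and $\xi_i\to0$ if $w_i\in L_2$. Hence the worst-case cost for the weights \eqref{eq:phys} is within the factor $1+\varepsilon$ of the centralized value.
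\end{theorem}

\begin{proof}
Along any solution, $\delta,y,z\in\mathcal W$. So $b\in\mathcal W$, and $b(0)=0$. Theorem~\ref{thm:inv} gives $y=Hz$. Since $\tau$ is common, multiplying the equation for $\dot y$ by $H^{-1}$ yields
\[
\dot z_i=\chi\big[A\xi_i+Bu_i+DL_iz_i+\tfrac2\tau(\xi_i-z_i)\big].
\]
With $u_i=-K_iz_i$ and $\dot\xi_i=A\xi_i+Bu_i+Dw_i$, this is a linear system driven by $w_i$ alone. Conversely, the solutions of these linear systems define a closed-loop solution on $[0,\infty)$, by setting $y=Hz$ and applying Theorem~\ref{thm:inv}. This proves existence, uniqueness and independence.

Let $\tilde z=z_i-\xi_i$ and $e=w_i-L_i\xi_i$. Then
\[
\dot{\tilde z}=-(1-\chi)\dot\xi_i+\chi\big[(DL_i-\tfrac2\tau I)\tilde z-De\big].
\]
Moreover $\|DL_i\|\le2c_i\le1/\tau$. Thus $S=f_i\|\tilde z\|$ satisfies the hypotheses of Lemma~\ref{lem:perf} with $(x,\mu,\nu)=(\xi_i,u_i,w_i)$, which gives the cost bound. If $w_i\in L_2$, that bound shows that $Q_i^{1/2}\xi_i,u_i\in L_2$. Observability then gives $\xi_i\to0$, as in Lemma~\ref{lem:game}.
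\end{proof}

\subsection{Limits of distributed implementation}
Theorem~\ref{thm:main} loses a factor $1+\varepsilon$, assumes a bound for prescribed-time recovery, and uses an unbounded barrier. The next theorem addresses these three features in turn. The protocols in it are causal and are assumed to have solutions on $[0,\infty)$.

\begin{theorem}\label{thm:lim}
Let Assumptions \ref{as:graph} and \ref{as:gare} hold, with the weights \eqref{eq:weights}. In 1) and 2), let $i\ne j$ be followers with a path from $j$ to $i$.
\begin{enumerate}
\item[1)] Suppose that $u$ is continuous at $t=0$ and that $u_i(0)$ is a function of $\delta(0)$ that does not depend on $\delta_j(0)$. Then $\sup_{w\in L_2}J(0,\infty)>V^*(\delta(0))$ for some $\delta(0)$.
\item[2)] Let $K_jD\ne0$ and $t_0>0$. Suppose that for $t\ge t_0$ the protocol has the form $\dot\zeta\in\Phi(t,\zeta,\delta)$, $u=\psi(t,\zeta,\delta)$, on an open set containing its trajectories. Suppose that $\Phi$ is locally bounded, $\psi$ is continuous, and $\psi_i$ does not depend on $\delta_j$. Then, from every initial state, some bounded attack of compact support causes $u(t)\ne u^*(t)$ at some $t\ge t_0$.
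\item[3)] Consider undirected paths of $N$ followers with unit weights, pinned only at the end node $1$, with $Q_i=Q_0$ and $\gamma_i=\gamma$. For each $N$, let a protocol have AC local states $\zeta_i$ with fixed initial values, and let
\[
\|\dot\zeta_i\|+\|u_i\|\le\ell_0+\ell\max_k(\|\zeta_k\|+\|\delta_k\|)
\]
for all $i$, where $\ell_0$ may depend on $N$ but $\ell$ does not. Suppose that, for $\delta(0)=0$ and every $N$ and $t$, the cost $J(0,t)$ is bounded above over all attacks. Then the uncontrolled system $\dot x=Ax+D\nu$ already has $L_2$ gain at most $\gamma$ from $\nu$ to $Q_0^{1/2}x$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:saddle}, $u_i^*=-\sum_k(H^{-1})_{ik}K_k\delta_k$. In 1) and 2), $(H^{-1})_{ij}>0$.

1) Since $K_j\ne0$, we can choose $\delta(0)$ with $u_i(0)\ne u_i^*(0)$. Then $\mu_k(0)\ne-K_k\delta_k(0)$ for some $k$. Use the open-loop attack of Lemma~\ref{lem:game} in every subsystem \eqref{eq:delta}. By continuity, the integral in \eqref{eq:lower} is positive for agent $k$, and it is nonnegative for the others.

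2) Take $w=0$ up to time $t_0$. We may assume that $u(t_0)=u^*(t_0)$. Choose a product of closed balls of radius $\varrho$ about $t_0$, $\zeta(t_0)$ and the $\delta_k(t_0)$ that lies in the open set. Pick $v$ with $K_jDv\ne0$ and $\|Dv\|\le\varrho/2$. Apply the attack $w=H^{-1}\nu$, where $\nu_j=v/\theta$ on $[t_0,t_0+\theta]$ and $\nu$ is zero otherwise.

In the product of balls, $\dot\zeta$ and every $\dot\delta_k-D\nu_k$ are bounded independently of $\theta$. For small $\theta$, the trajectory therefore stays there during the pulse. Across the pulse, $\delta_j$ changes by $Dv+O(\theta)$, while $\zeta$ and the other $\delta_k$ change by $O(\theta)$. As $\theta\to0$, the change in $u_i$ tends to zero. The change in $u_i^*$ tends to $-(H^{-1})_{ij}K_jDv\ne0$.

3) Suppose otherwise. Then there are $t$ and $\nu^0\in L_2[0,t]$ whose zero-state response $x$ satisfies $\int_0^t\|x\|_{Q_0}^2>\gamma^2\int_0^t\|\nu^0\|^2$. Apply $\nu_k=\lambda\nu^0$ for all $k$, with $\lambda>0$. Since $\|\mu_k\|\le4\max_l\|u_l\|$, the function $Y=\max_k(\|\zeta_k\|+\|\delta_k\|)$ satisfies
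\[
\dot Y\le(1+4\|B\|)(\ell_0+\ell Y)+\|A\|Y+\lambda\|D\nu^0\| .
\]
By Gronwall's inequality, $\limsup_{\lambda\to\infty}\lambda^{-1}\|u_1\|_{L_\infty[0,t]}$ is bounded independently of $N$.

On the path, $\sum_k\mu_k=u_1$. The mean $\bar\delta=\frac1N\sum_k\delta_k$ therefore obeys
\[
\dot{\bar\delta}=A\bar\delta+Bu_1/N+\lambda D\nu^0 .
\]
Hence $\limsup_{\lambda\to\infty}\max_{[0,t]}\|\bar\delta/\lambda-x\|=O(1/N)$. By convexity,
\[
\frac{2J(0,t)}{N\lambda^2}\ge\int_0^t\big(\|\bar\delta/\lambda\|_{Q_0}^2-\gamma^2\|\nu^0\|^2\big).
\]
For a large fixed $N$, the right side has a positive lower limit as $\lambda\to\infty$. So $J(0,t)$ is unbounded, a contradiction.
\end{proof}

\begin{remark}
Once it has converged, the algorithm of \cite{ren26} belongs to the class in 2). So if $N\ge2$ and some $K_jD\ne0$, the derivative bound cannot simply be deleted from \cite[Theorem~3]{ren26}. The class in 3) contains every time-invariant protocol whose local laws are linear in neighboring controller states and errors, with coefficients independent of $N$. It still contains them after sign terms of any constant amplitude are added.
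\end{remark}

\section{Multi-Vehicle Cooperation Example}
We evaluate the design analytically for the feedback-linearized vehicles of \cite{ren26}:
\[
A=\begin{bmatrix}0&I_2\\0&0\end{bmatrix},\qquad B=D=\begin{bmatrix}0\\I_2\end{bmatrix},
\]
with $Q_i=10I_4$, $R_i=I_2$ and $\gamma_i=2$. The solution of \eqref{eq:gare} is
\[
P_i\approx\begin{bmatrix}13.154&3.651\\3.651&4.803\end{bmatrix}\otimes I_2 .
\]
Hence $\lambda_{\min}(P_i)\approx3.432$ and $c_i<f_i\approx6.219$. Every $\tau_i\le0.04$ is admissible, and $\varepsilon_i\le722\,\tau_i$. The constants in \eqref{eq:tau} and \eqref{eq:eps} have not been optimized.

The choice $\tau_i=0.04$ gives attenuation level $2$ on every leader-rooted digraph. Under the hypothesis of Theorem~\ref{thm:main}, statement 2), it recovers the saddle-point strategies by time $0.08$. Each vehicle broadcasts $5$ scalars. The algorithm of \cite{ren26} exchanges $136$ scalars for $N=8$ and $10\,900$ for $N=100$. The uncontrolled vehicle has infinite $L_2$ gain, so no protocol in the class of Theorem~\ref{thm:lim}, statement 3), attains level $2$ on all paths.

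\section{Conclusion}
The coalitional min-max game of \cite{ren26} can be implemented on any fixed leader-rooted digraph, with local tuning and messages of fixed dimension. The implemented controller keeps the centralized attenuation level against all locally square-integrable attacks, and its worst-case cost is within any prescribed factor $1+\varepsilon$ of the value. It recovers the saddle-point strategies in prescribed time under a known bound, and in finite time under an unknown one.

The analysis relies on ideal sliding motion, a common start from zero controller states, and communication without delay or noise. The effects of sampling, delay and noise remain open, as does the treatment of weights other than \eqref{eq:weights} and \eqref{eq:phys}.

\begin{thebibliography}{99}
\bibitem{basar} T.~Ba\c{s}ar and P.~Bernhard, \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd ed. Birkh\"auser, 1995.
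\bibitem{jiao} Q.~Jiao, H.~Modares, S.~Xu, F.~L. Lewis, and K.~G. Vamvoudakis, ``Multi-agent zero-sum differential graphical games for disturbance rejection in distributed control,'' \emph{Automatica}, vol.~69, 2016.
\bibitem{ren22} Y.~Ren, Q.~Wang, and Z.~Duan, ``Optimal distributed leader-following consensus of linear multi-agent systems: A dynamic average consensus-based approach,'' \emph{IEEE Trans. Circuits Syst. II}, vol.~69, no.~3, pp.~1208--1212, 2022.
\bibitem{ren26} Y.~Ren, D.~Liang, Y.~Lv, and Z.~Duan, ``Coalitional zero-sum games for $H_\infty$ leader-following consensus control,'' arXiv:2604.06089, 2026.
\bibitem{cao} Y.~Cao, W.~Ren, and Z.~Meng, ``Decentralized finite-time sliding mode estimators and their applications in decentralized finite-time formation tracking,'' \emph{Syst. Control Lett.}, vol.~59, 2010.
\bibitem{chen} F.~Chen, Y.~Cao, and W.~Ren, ``Distributed average tracking of multiple time-varying reference signals with bounded derivatives,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.
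\bibitem{george} J.~George, X.~Yi, and T.~Yang, ``Distributed robust dynamic average consensus with dynamic event-triggered communication,'' arXiv:1809.06910, 2018.
\bibitem{aldana} R.~Aldana-L\'opez, D.~G\'omez-Guti\'errez, R.~Arag\"u\'es, and C.~Sag\"u\'es, ``Dynamic consensus with prescribed convergence time for multi-leader formation tracking,'' arXiv:2206.11608, 2022.
\bibitem{shin} S.~Shin, Y.~Lin, G.~Qu, A.~Wierman, and M.~Anitescu, ``Near-optimal distributed linear-quadratic regulator for networked systems,'' arXiv:2204.05551, 2022.
\bibitem{zhou} C.~Zhou and J.~Matias, ``Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis,'' arXiv:2610.11699, 2026.
\bibitem{li26} R.~Li, W.~Yang, Z.~Zhang, X.~Li, and J.~Xu, ``Distributed algorithm for the global optimal controller of nonlinear multi-agent systems,'' arXiv:2604.05443, 2026.
\bibitem{li15} Z.~Li, G.~Wen, Z.~Duan, and W.~Ren, ``Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol.~60, 2015.
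\bibitem{noj} D.~Nojavanzadeh, Z.~Liu, A.~Saberi, and A.~A. Stoorvogel, ``$H_\infty$ almost output and regulated output synchronization of heterogeneous multi-agent systems: A scale-free protocol design,'' arXiv:2104.08347, 2021.
\bibitem{stoorvogel} A.~A. Stoorvogel, A.~Saberi, and D.~Nojavanzadeh, ``Scale-free $\delta$-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances,'' arXiv:2602.10523, 2026.
\bibitem{khoo} S.~Khoo, L.~Xie, and Z.~Man, ``Robust finite-time consensus tracking algorithm for multirobot systems,'' \emph{IEEE/ASME Trans. Mechatronics}, vol.~14, 2009.
\bibitem{ilchmann} A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~7, 2002.
\bibitem{bechlioulis} C.~P. Bechlioulis and G.~A. Rovithakis, ``Decentralized robust synchronization of unknown high order nonlinear multi-agent systems with prescribed transient and steady state performance,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
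\bibitem{lee} J.~G. Lee, S.~Trenn, and H.~Shim, ``Synchronization with prescribed transient behavior: Heterogeneous multi-agent systems under funnel coupling,'' \emph{Automatica}, vol.~141, 2022.
\bibitem{obeid} H.~Obeid, L.~M. Fridman, S.~Laghrouche, and M.~Harmouche, ``Barrier function-based adaptive sliding mode control,'' \emph{Automatica}, vol.~93, 2018.
\bibitem{berman} A.~Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\bibitem{filippov} A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\end{thebibliography}
\end{document}
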